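\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\1}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\newcommand{\cH}{\mathcal H}
\newcommand{\cC}{\mathcal C}
\newcommand{\cP}{\mathcal P}
\newcommand{\cN}{\mathcal N}
\newcommand{\Ot}{\widetilde O}
\newcommand{\Ldim}{\operatorname{Ldim}}
\newcommand{\Unif}{\operatorname{Unif}}
\setlist{itemsep=2pt,topsep=4pt}

\title{Learning from First Discrepancies with\\ Optimal Pilot Counts and Nearly Horizon-Free Rates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
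Under first-discrepancy feedback, a learner runs a hypothesis, the pilot, on a random record of at most $D$ queries and sees the record only as far as the pilot's first error. For classes of VC dimension $d$, with ceilings $f$ and $r$ on the best error probability and the best risk, Certik determined up to logarithms how many runs and distinct pilots are needed for accuracy $\eps$. We strengthen that theorem. First, $O(D(1+f/\eps))$ pilots suffice, with no logarithm and no dependence on $d$ or on the failure probability $\delta$. This is optimal up to a universal constant. Second, if the class has Littlestone dimension $L\le\infty$, the same learner uses
\[
\Ot\bigl(\bigl[(\min\{dD,L\}+\log\tfrac1\delta)(f+\eps)+(d+\log\tfrac1\delta)\,r\bigr]/\eps^2\bigr)
\]
runs and $\Ot((L+\log\frac1\delta)(1+f/\eps))$ pilots, where $\Ot$ hides no function of $\delta$. Thus the cost of a VC class is polylogarithmic in the horizon exactly when its Littlestone dimension is finite. Third, records of unbounded length and mean length $\bar M$ require only $\Ot((d\bar M+\log\frac1\delta)/\eps^2)$ runs. At fixed confidence, lower bounds match all these orders up to logarithms. The results are statistical, and those for finite $L$ assume that the class is known. The proof uses rejection sampling, committee rounding from voting theory and a harmonic replay schedule.
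\end{abstract}

\section{Introduction}

Suppose that a decision rule is tried on a sequence of queries and that the trial ends at the rule's first wrong answer. The rest of the sequence is then never seen. To judge a rule that would have gone further, a learner must first find rules that go at least as far, and actually run them.

Certik \cite{C} formalized this problem for a binary class $\cH$ of VC dimension at most $d$ and records of at most $D$ queries. Two resources are counted: the number $N$ of runs, or \emph{resets}, and the number $V$ of distinct members of $\cH$ that are run as \emph{pilots}. Let $f$ bound the smallest probability of erring on a record, and let $r$ bound the smallest risk. The main theorem of \cite{C} produces an $\eps$-optimal member of $\cH$, together with an interval that locates the optimal risk, from
\begin{equation}\label{eq:old}
N\le \frac{(d+1)[D(f+\eps)+r]}{\eps^2}\cdot\mathrm{polylog},
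\qquad
V\le D\Bigl(1+\frac f\eps\Bigr)\cdot\mathrm{polylog}.
\end{equation}
Both polylogarithms involve $d$, $D$, $1/\eps$ and $1/\delta$. The same paper proves lower bounds of these orders without the polylogarithms.

\paragraph{Three improvements.}
Our main result, Theorem~\ref{thm:main}, removes the whole polylogarithm from the pilot bound. The minimax pilot count is therefore $\Theta(D(1+f/\eps))$, however large $d$ is and however small $\delta$ is. In the reset bound, $\log(1/\delta)$ is added to $dD$ and no longer multiplies it. For $r\ge4\eps$ we show that this term is necessary, which answers the question of \cite[Section~9]{C} about confidence in that range, up to logarithms of the other parameters.

The same theorem gives a polynomial improvement when $\cH$ has Littlestone dimension at most $L$. Up to logarithms, $dD$ becomes $\min\{dD,L\}$ in $N$, and $D$ becomes $\min\{D,L\}$ in $V$, for one and the same learner. Neither expression can be reduced further. For example, a class with $2^{O(d)}$ members needs a factor of about $D$ fewer resets than \eqref{eq:old} provides when $r\le f$.

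Finally, Theorem~\ref{thm:mean} replaces the maximal length by the mean length $\bar M$, for every VC class. It uses about $d\bar M/\eps^2$ resets and $\bar M/\eps$ pilots. Cutting the records at length $\bar M/\eps$ and applying \eqref{eq:old} loses a factor $1/\eps$ in both.

\subsection{How the learner works}

\begin{enumerate}[leftmargin=*]
\item \emph{Unbiased prefixes.} Rejection sampling turns runs of a mixture of pilots into independent records, each cut at the last position that the mixture reaches often enough (Lemma~\ref{lem:view}). On these prefixes the learner has full information.
\item \emph{An election.} Regard each prefix as a voter who prefers hypotheses that stop later. We elect a committee of $O(1+f/\eps)$ hypotheses such that no hypothesis beats all its members for more than an $O(\eps)$ fraction of the voters (Lemma~\ref{lem:elect}). Candidate committees are compared on data without being played, which is why $V$ need not depend on $\delta$.
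\item \emph{Harmonic replay.} Each election moves the cut forward by one position on most records. Stage $s$ replays the committee of stage $u<s$ with weight proportional to $1/(s-u)$. A failure on a record then undoes only one success (Lemma~\ref{lem:walk}).
\item \emph{Weights that persist.} Only the average failure rate over the stages matters. The online learners inside the elections can therefore keep their state and pay for $L$ once. When $L$ is much smaller than $D$, a reweighting argument shortens the schedule as well (Proposition~\ref{prop:short}).
\item \emph{A layered estimate.} Nested committees of geometrically growing sizes split the risk into layers. The layers that are expensive to observe have small means (Proposition~\ref{prop:final}).
\end{enumerate}

\subsection{Relation to the closest work}

From \cite{C} we take the model, the frontier of a mixture, the plan of advancing it over $4D$ stages, and exponential weights on a dictionary of observed patterns. Step~3 replaces the random depth-robust graph of that paper by explicit weights, whose overhead is a harmonic number. Step~2 is a sample-based form of the iterated rounding of Jiang, Munagala and Wang \cite{JMW}. For infinite Littlestone classes we use a covering lemma of Chase and Mehalel \cite{CM}. Section~\ref{sec:related} gives further credits.

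\subsection{Scope and organization}

We count resets and pilots, and make no claim about running time. Sections~\ref{sec:model} and~\ref{sec:results} contain the model and the statements. Sections~\ref{sec:tools}--\ref{sec:joint} prove the upper bounds and Section~\ref{sec:lower} the lower bounds. Sections~\ref{sec:related} and~\ref{sec:limits} discuss earlier work and the remaining gaps. Auxiliary proofs are in the appendices.

\section{The experiment}\label{sec:model}

\subsection{Records, pilots and losses}

A \emph{record} $T=((z_1,y_1),\dots,(z_M,y_M),A)$ consists of $0\le M\le D$ queries with binary labels and a terminal descriptor $A$. Records are independent with an unknown law $\cP$. Unlike \cite{C}, our upper bounds do not require the label to be a function of the query.

Let $\cH$ be a nonempty class of binary functions on queries. The \emph{stopping rank} $\tau_h(T)$ is the least $j$ with $h(z_j)\ne y_j$, and then $h$ \emph{errs}. If there is no such $j$, then $\tau_h(T)=M+1$ and $h$ \emph{survives}. For $1\le l\le M+1$, the \emph{view of $T$ at $l$} is the list of the first $\min(l,M)$ pairs, followed by an end tag and $A$ when $l=M+1$. In a \emph{reset}, the learner chooses a pilot $g\in\cH$, using its past observations and private coins, and receives the view of a fresh record at $\tau_g$.

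A known loss $\lambda(T,l)\in[0,1]$ is a function of the view at $l$. Put
\[
\ell_h=\lambda(T,\tau_h),\quad R(h)=\E\ell_h,\quad F(h)=\Pr(\tau_h\le M),\quad R^*=\inf_{\cH}R,\quad F^*=\inf_{\cH}F.
\]
The \emph{natural loss} is $\1\{l\le M\}$.

\subsection{Access, resources and the required output}

We are given integers $1\le d\le L$, where $L=\infty$ is allowed, that bound the VC dimension and the Littlestone dimension $\Ldim(\cH)$. The latter is the largest depth of a complete binary tree of queries in which every branch is realized by a member of $\cH$ \cite{Lit}. The \emph{pattern oracle} of \cite{C} takes a list of observed queries and returns one member of $\cH$ for each labelling that $\cH$ induces on it. For $L=\infty$ our learners use $\cH$ only through this oracle. For finite $L$ they may depend on $\cH$ itself. We adopt the measurability convention of \cite[Assumption~2.6]{C}.

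$N$ counts all resets and $V$ counts all distinct functions played. An \emph{$\eps$-certificate} is a member $\widehat h\in\cH$ with an interval in $[0,1]$ of width at most $\eps$. It \emph{covers} if the interval contains $R^*$ and $R(\widehat h)$. Write
\[
\Lambda=\log(edD/\eps),\qquad \kappa=\min\{dD,L\}.
\]
The symbols $O$, $\lesssim$ and $\gtrsim$ hide universal constants. The symbol $\Ot$ hides in addition a fixed power of $\Lambda$, and never a function of $\delta$.

\section{Results}\label{sec:results}

\subsection{Upper bounds}

\begin{theorem}[Joint guarantees]\label{thm:main}
Let $0<\eps\le1$, $0<\delta<1$ and $f,r\in[0,1]$. Given $d,L,D,\eps,\delta,f,r$, one learner has both of the following properties.
\begin{enumerate}[label=(\alph*)]
\item On every history its output is an $\eps$-certificate, and
\begin{align*}
N&=\Ot\left(\frac{(\kappa+\log(1/\delta))(f+\eps)+(d+\log(1/\delta))\,r}{\eps^2}\right),\\
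V&=O\left(\min\bigl\{D,\ L\Lambda^2+\Lambda\log(1/\delta)\bigr\}\Bigl(1+\frac f\eps\Bigr)\right).
\end{align*}
\item Whenever $F^*\le f$ and $R^*\le r$, the certificate covers with probability at least $1-\delta$.
\end{enumerate}
\end{theorem}

The case $L=\infty$ already implies \cite[Theorem~3.1]{C}, with the same oracle.

\begin{theorem}[Records of unbounded length]\label{thm:mean}
Allow records of any finite length, and let $\bar M\ge1$. There is a learner with the pattern oracle that on every history returns an $\eps$-certificate and has
\[
N=\Ot\left(\frac{d\bar M+\log(1/\delta)}{\eps^2}\right),\qquad V=\Ot\left(\frac{\bar M}\eps\right),
\]
with $\Lambda$ evaluated at $D=\lceil4\bar M/\eps\rceil$. If $\E M\le\bar M$, the certificate covers with probability at least $1-\delta$.
\end{theorem}

\subsection{Lower bounds}

Call caps $(N,V)$ \emph{feasible} for a class and a loss if some learner, which may depend on both, obeys the caps on every history and achieves $\Pr\{R(\widehat h)\le R^*+\eps\}\ge1-\delta$ under every law with $M\le D$, $F^*\le f$ and $R^*\le r$.

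\begin{theorem}[Necessity]\label{thm:lower}
Let $\eps\le1/16$ and $\delta\le1/5$.
\begin{enumerate}[label=(\alph*)]
\item Caps that are feasible for all losses and all classes with dimensions at most $d$ and $L$ satisfy
\[
N\gtrsim\frac{\kappa(f+\eps)+dr}{\eps^2},\qquad V\gtrsim\min\{D,L\}\Bigl(1+\frac f\eps\Bigr).
\]
\item If $r\ge4\eps$, such caps also satisfy $N\gtrsim(f+r)\log(1/\delta)/\eps^2$.
\item For every single class $\cH$, caps that are feasible for the natural loss satisfy $N\gtrsim m/\eps$ and $V\gtrsim m$, where $m=\min\{D,\Ldim(\cH)\}$.
\end{enumerate}
\end{theorem}

\begin{remark}[What is matched]
In this range of $\eps$ and $\delta$, the pilot bound of Theorem~\ref{thm:main} is optimal up to a universal constant whenever $L\ge D$. Its reset bound is optimal up to powers of $\Lambda$ at fixed $\delta$, and for all $\delta$ if $r\ge4\eps$. Taking $D=\lfloor\bar M\rfloor$ and $f=r=1$ shows that Theorem~\ref{thm:mean} is optimal up to powers of $\Lambda$. Part (c) gives a dichotomy for each fixed VC class: both resources are at most polylogarithmic in $D$ if $\Ldim(\cH)<\infty$, and at least linear in $D$ otherwise.
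\end{remark}

\section{Frontiers, views and forecasters}\label{sec:tools}

Throughout, $\eta=\eps/50$ and $x=C_1d\Lambda+\log(1/\delta)$. The universal constant $C_1\ge1$ is fixed in Section~\ref{sec:joint}.

\subsection{Standard tools}

\begin{lemma}[Appendix~\ref{app:tools}]\label{lem:tools}
\leavevmode
\begin{enumerate}[label=(\roman*)]
\item $\cH$ induces at most $(q+1)^d$ labellings on $q$ queries.
\item If $A,a,c\ge1$ and $y\ge2A(a\log(2Aac)+x)$, then $y\ge A(a\log(cy)+x)$.
\item There is a set $\cN\subseteq\cH$ with $\log|\cN|\lesssim d\Lambda$ such that each $h\in\cH$ has some $h'\in\cN$ that agrees with it at all queries of a record with probability at least $1-\eta/2$.
\item If $Y_1,\dots,Y_S$ are adapted and $\E[e^{Y_s}\mid\mathrm{past}]\le\Gamma$, then $\sum Y_s\le S\log\Gamma+x$ with probability at least $1-e^{-x}$.
\item If finitely many adapted $Y_t\in[0,1]$ have conditional means $m_t$, then each of $\sum Y_t\le2\sum m_t+2x$ and $\sum m_t\le2\sum Y_t+2x$ holds with probability at least $1-e^{-x}$.
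\item Let a class of $[0,1]$-valued functions have at most $\Gamma$ restrictions to any $2n$ points, and let $0<\alpha\le1$, $\nu>0$. The averages over $n$ i.i.d.\ points satisfy $|\widehat\E\psi-\E\psi|\le\alpha(\nu+\E\psi)$ for all $\psi$ in the class, except with probability $4\Gamma e^{-c\alpha^2\nu n}$. Here $c>0$ is universal.
\end{enumerate}
\end{lemma}

The net $\cN$ depends on $\cP$ and appears only in proofs.

\subsection{Frontiers and unbiased views}

A \emph{lottery} is a distribution on $\cH$ with finite support. For a lottery $\pi$ and a threshold $\zeta\in(0,1]$, define the propensity and the \emph{frontier} by
\[
Q_\pi(T,l)=\pi\{g:\tau_g(T)\ge l\},\qquad J_{\pi,\zeta}(T)=\max\{l\le M+1:Q_\pi(T,l)\ge\zeta\}.
\]
The propensity equals one at $l=1$, is nonincreasing in $l$, and is determined by the pairs before position $l$. On every record,
\begin{equation}\label{eq:quantile}
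\pi\{g:\tau_g>J_{\pi,\zeta}\}<\zeta\le\pi\{g:\tau_g\ge J_{\pi,\zeta}\}.
\end{equation}
A \emph{committee} is a nonempty finite set $G\subseteq\cH$. Its rank $\tau_G=\max_{g\in G}\tau_g$ is the frontier of $\Unif(G)$ at threshold $1/|G|$.

We treat a view $X$ with $|X|$ pairs as a record of length $|X|$. If it is a prefix of $T$, then
\begin{equation}\label{eq:prefix}
\tau_h(X)=\min(\tau_h(T),|X|+1),\qquad J_{\pi,\zeta}(X)=\min(J_{\pi,\zeta}(T),|X|+1).
\end{equation}

\begin{lemma}[Unbiased views]\label{lem:view}
A reset with a pilot drawn from $\pi$ can be accepted or rejected so that, given the record, acceptance has probability exactly $\zeta$, and on acceptance the learner knows the view at $J_{\pi,\zeta}$. Hence the records behind successive accepted resets are independent with law $\cP$.
\end{lemma}

\begin{proof}
Write $J=J_{\pi,\zeta}$ and let $g$ be the pilot. If $g$ survives, the whole record is known. If it errs, $Q_\pi(T,l)$ is known for all $l\le\tau_g+1$, and $J\le\tau_g$ holds exactly when $Q_\pi(T,\tau_g+1)<\zeta$. So the learner recognizes the event $\{\tau_g\ge J\}$, and on this event it knows $J$, $Q_\pi(T,J)$ and the view at $J$. Given $T$, the event has probability $Q_\pi(T,J)\ge\zeta$. When it occurs, accept with probability $\zeta/Q_\pi(T,J)$.
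\end{proof}

\paragraph{Budgets.}
All our procedures request views in blocks of predetermined size, and we analyse them as if every request were served. A block of $m$ requests at thresholds at least $\zeta$ is allowed $\lceil2(m+x)/\zeta\rceil$ resets. By Lemma~\ref{lem:tools}(v), this budget is insufficient with probability at most $e^{-x}$. In that case the learner halts with an arbitrary member of $\cH$ and the interval $[0,0]$. Consequently all resource bounds below hold on every history.

\subsection{Forecasters}

In round $t$, a \emph{forecaster} announces a lottery $\pi_t$. It then receives a list of queries and a function $\gamma_t:\cH\to\{0,1\}$ that depends on $h$ only through its values on the list. Write $\pi_t(\gamma_t)$ for the mean of $\gamma_t$ under $\pi_t$. For a \emph{base} $b\in\{1/2,2\}$, the \emph{overhead} against $h$ is
\begin{equation}\label{eq:overhead}
E(h)=(\log b)\sum_t\gamma_t(h)-(b-1)\sum_t\pi_t(\gamma_t).
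\end{equation}
Base $2$ treats $\gamma_t$ as a gain and base $1/2$ treats it as a loss. Announcing a lottery does not play it. Appendix~\ref{app:forecast} constructs two forecasters.

\begin{lemma}[Littlestone forecaster]\label{lem:ldim}
Let $L<\infty$. For either base, $m\ge2$ rounds and lists of at most $q$ queries, some forecaster has $E(h)\lesssim L\log(Lmq)$ for all $h\in\cH$ on every input sequence.
\end{lemma}

\begin{lemma}[Dictionary forecaster]\label{lem:dict}
Let the rounds form $S$ groups of $n$. Suppose that the lists in each group are the queries of i.i.d.\ views, whose law is fixed by the history before that group. For either base, some forecaster uses $n$ extra views and one oracle call per group and, for each fixed $h$, has $E(h)\lesssim dS\log(2nD)+x$ with probability at least $1-e^{-x}$.
\end{lemma}

\section{One election stage}\label{sec:elect}

The procedure $\textsc{Elect}(k,n)$, with $k=2^i$, draws i.i.d.\ views and returns a committee. It has levels $j=0,\dots,i$, with thresholds $\theta_j=2^j/k$. Each level owns a forecaster, of base $1/2$ for $j=0$ and of base $2$ otherwise. Level $j$ selects a committee $G^j$ and passes a set $U_{j+1}$ of \emph{unserved} views to the next level, as follows.

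\begin{enumerate}[leftmargin=*]
\item Run the forecaster for $n$ rounds. After $\pi_t$ is announced, draw a view $X_t$ and supply its queries and
\[
\gamma_t(h)=\begin{cases}\1\{h\text{ errs on }X_t\},&j=0,\\
\1\{X_t\in U_j,\ \tau_h(X_t)>J_{\pi_t,\theta_j}(X_t)\},&j\ge1.\end{cases}
\]
Let $p_j$ be the average of these $n$ lotteries.
\item Draw $n$ independent candidates. For $j=0$, a candidate is one draw from $p_0$, and its unserved set consists of the views on which it errs. For $j\ge1$, a candidate $G$ consists of $6/\theta_j$ independent draws from $p_j$, and its unserved set is $\{X\in U_j:\tau_G(X)<J_{p_j,\theta_j/2}(X)\}$.
\item Draw $n$ further views. Let $G^j$ be a candidate whose unserved set contains the fewest of them, and let $U_{j+1}$ be that set.
\end{enumerate}
The output $G^0\cup\dots\cup G^i$ has at most $1+\sum_{j=1}^i6k2^{-j}\le6k$ members.

\begin{lemma}[Selection]\label{lem:select}
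Let $\mu$ be the law of the views, and condition on the history before Step~2. If a candidate's unserved set has expected $\mu$-measure $u$, then
\[
\E\exp\bigl(\tfrac n2(\mu(U_{j+1})-4u)\bigr)\le n+1 .
\]
\end{lemma}

\begin{proof}
By Markov's inequality, all $n$ sets have measure above $2u$ with probability at most $2^{-n}$. This event contributes at most $2^{-n}e^{n/2}\le1$. Otherwise fix the sets, and let $U'$ be one with $\mu(U')\le2u$. Pointwise, $2^{\1_{U'}-\1_U}\le1+\1_{U'}-\frac12\1_U$. A set $U$ is selected only if its count is at most that of $U'$. This has probability at most
\[
\bigl(\E\,2^{\1_{U'}-\1_U}\bigr)^n\le\exp\bigl(-\tfrac n2(\mu(U)-4u)\bigr).
\]
So each of the $n$ candidates contributes at most one.
\end{proof}

In a sequence of $S$ calls, each level keeps one forecaster for all its $nS$ rounds. We use Lemma~\ref{lem:ldim} if $L<dS$, and Lemma~\ref{lem:dict} otherwise.

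\begin{lemma}[A sequence of elections]\label{lem:elect}
There is a universal constant $C_0\ge1$ with the following property. Let $k=2^i$, $1\le S\le4D$ and $a=\min\{dS,L\}+S$. Make $S$ calls of $\textsc{Elect}(k,n)$, where call $s$ draws views of $\cP$ at a frontier fixed by the preceding history. Let $\mu_s$ be the law of these views and $G_s$ the output. For a suitable deterministic $n$, the calls use $O((i+1)^2[a(\Lambda+i)+x]/\eps)$ views in total, and except with probability $4(i+1)|\cN|e^{-x}$,
\begin{equation}\label{eq:elect}
\frac1S\sum_{s=1}^S\mu_s(\tau_h>\tau_{G_s})\le\frac{C_0F^*}k+\eta\qquad\text{for all }h\in\cH .
\end{equation}
\end{lemma}

\begin{proof}
Fix $h$ and $n\ge2$, and put
\[
\omega=\frac{a\log(2dDnS)+x}{nS}.
\]
A subscript $s$ marks the objects of call $s$. Let $w_j=S^{-1}\sum_s\mu_s(U_{s,j})$, and let $u_j$ be the average over the calls of the number $u$ of Lemma~\ref{lem:select} at level $j$. Sums over $t$ run over all $nS$ rounds of one level.

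At each level we use four events, each of which fails with probability at most $e^{-x}$. One says that the overhead against a fixed comparator is $O(nS\omega)$. Two are instances of Lemma~\ref{lem:tools}(v). The fourth, from Lemmas~\ref{lem:select} and~\ref{lem:tools}(iv), is
\begin{equation}\label{eq:sel}
w_{j+1}\le4u_j+O(\omega).
\end{equation}

\emph{Level zero.} Take a comparator $h_0$ with $F(h_0)\le F^*+\omega$. An error on a view is an error on its record, so $\sum_t\gamma_t(h_0)\le2nSF(h_0)+2x$. By \eqref{eq:overhead} with $b=1/2$, we get $\sum_t\pi_t(\gamma_t)\lesssim nS(F^*+\omega)$. The conditional means of the terms $\pi_t(\gamma_t)$ add up to $nSu_0$, because $p_{s,0}$ averages the lotteries of call $s$. Hence $u_0\lesssim F^*+\omega$, and \eqref{eq:sel} gives $w_1\lesssim F^*+\omega$.

\emph{The unserved mass.} Let $j\ge1$. By \eqref{eq:quantile}, a candidate leaves a given view of $U_{s,j}$ unserved with probability at most $(1-\theta_j/2)^{6/\theta_j}\le e^{-3}<1/16$. Thus $u_j\le w_j/16$ and $w_{j+1}\le w_j/4+O(\omega)$. Therefore
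\begin{equation}\label{eq:decay}
w_j\lesssim4^{-j}F^*+\omega\qquad(1\le j\le i+1).
\end{equation}

\emph{The served mass.} Let $j\ge1$. By \eqref{eq:quantile}, $\pi_t(\gamma_t)\le\theta_j\1\{X_t\in U_{s,j}\}$, and these indicators add up to at most $2nSw_j+2x$. So \eqref{eq:overhead} with $b=2$ gives $\sum_t\gamma_t(h)\lesssim nS(\theta_jw_j+\omega)$. The conditional means $\mu_s(U_{s,j}\cap\{\tau_h>J_{\pi_t,\theta_j}\})$ then have a sum of at most the same order.

If $\tau_h(X)>J_{p_{s,j},\theta_j/2}(X)$, the numbers $Q_{\pi_t}(X,\tau_h(X))$ average less than $\theta_j/2$ over the rounds of call $s$. In at least half of these rounds we therefore have $\tau_h(X)>J_{\pi_t,\theta_j}(X)$. It follows that
\begin{equation}\label{eq:served}
e_j:=\frac1S\sum_s\mu_s\bigl(U_{s,j}\cap\{\tau_h>J_{p_{s,j},\theta_j/2}\}\bigr)\lesssim\theta_jw_j+\omega .
\end{equation}

\emph{Summation.} Suppose $\tau_h(X)>\tau_{G_s}(X)$. Then the member chosen at level zero errs on $X$, so $X\in U_{s,1}$. Either $X\in U_{s,i+1}$, or $X\in U_{s,j}\setminus U_{s,j+1}$ for some $1\le j\le i$. In the second case $\tau_h(X)>\tau_{G_s^j}(X)\ge J_{p_{s,j},\theta_j/2}(X)$. By \eqref{eq:decay} and \eqref{eq:served}, the left side of \eqref{eq:elect} is at most
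\[
w_{i+1}+\sum_{j=1}^ie_j\le C_0\Bigl(\frac{F^*}k+(i+1)\omega\Bigr)
\]
for a universal $C_0$, since $\sum_j\theta_j4^{-j}\le1/k$.

Let $n\ge2$ be the least integer with $C_0(i+1)\omega\le\eta/2$. Lemma~\ref{lem:tools}(ii) gives $nS\lesssim(i+1)[a(\Lambda+i)+x]/\eps$, and at most $3(i+1)nS$ views are drawn. Finally take a union bound over $h\in\cN$. Passing from a net point to any $h$ that it represents changes each $\mu_s(\tau_h>\tau_{G_s})$ by at most $\eta/2$.
\end{proof}

\section{From elections to a joint learner}\label{sec:joint}

Let $K=2^I$ be the least power of two with $K\ge\max\{1,C_0f/\eta\}$. Then $K\lesssim1+f/\eps$ and $I\lesssim\Lambda$. Call a pair $(\Pi,\zeta)$ \emph{revealing} if
\[
\Pr_{T\sim\cP}\bigl(\tau_h>J_{\Pi,\zeta}\bigr)\le8\eta\qquad\text{for all }h\in\cH .
\]
We give two ways of finding a revealing pair and then turn such a pair into a certificate. Each of the three propositions excludes $O(\Lambda^2|\cN|)$ events of probability at most $e^{-x}$, budget overruns included. We fix $C_1$ so that this total is at most $\delta/4$.

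\subsection{Propagation by harmonic replay}

Put $S=4D$ and $\sigma_s=\sum_{u=1}^s1/u$, and let $G_0$ consist of any one member of $\cH$. For $s=1,\dots,S$ define
\[
\Pi_s=\frac1{\sigma_s}\sum_{u=0}^{s-1}\frac{\Unif(G_u)}{s-u},\qquad J_s=J_{\Pi_s,\,1/(12K\sigma_S)},
\]
and let $G_s$ be the output of $\textsc{Elect}(K,n)$ on views at $J_s$, with $n$ as in Lemma~\ref{lem:elect}. For fixed $h$ and $T$, call stage $s$ \emph{good} if $\tau_{G_s}\ge\min(\tau_h,J_s+1)$, and \emph{bad} otherwise.

\begin{lemma}[One failure undoes one success]\label{lem:walk}
If at most $D$ stages are bad, then $\tau_{G_s}\ge\tau_h$ for more than $D$ of the stages $1,\dots,S$.
\end{lemma}

\begin{proof}
Let $W_s$ be the number of good stages minus the number of bad stages among $1,\dots,s$. Then $W_0=0$ and $W_S\ge2D$. For $1\le i\le D$, let $s_i-1$ be the last time at which $W$ equals $i-1$. We have $s_1<\dots<s_D$ and $W_u\ge i$ for $u\ge s_i$. Hence good stages form a majority in every interval $[s_i,u]$.

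Put $l_i=\min(\tau_h,i+1)$. We show by induction that every good stage $u\ge s_i$ has $\tau_{G_u}\ge l_i$. For $i=1$ this follows from $J_u\ge1$. Assume it for some $i<D$, and let $s>s_i$. More than $(s-s_i)/2$ stages in $[s_i,s-1]$ are good. Since committees have at most $6K$ members, each of these stages contributes at least $1/(6K\sigma_S(s-s_i))$ to $Q_{\Pi_s}(T,l_i)$. Thus $J_s\ge l_i$, and a good stage $s\ge s_{i+1}$ has $\tau_{G_s}\ge\min(\tau_h,l_i+1)=l_{i+1}$.

Finally $l_D=\tau_h$, and at least $W_S-(D-1)>D$ stages from $s_D$ onward are good.
\end{proof}

\begin{proposition}[Exploration in $4D$ stages]\label{prop:long}
Let $\Pi=S^{-1}\sum_{s=1}^S\Unif(G_s)$ and $\zeta=1/(24K)$. The schedule above uses $\Ot((\kappa+D+x)K/\eps)$ resets. Its pilots and the support of $\Pi$ lie in a set of at most $1+24DK$ functions. If $F^*\le f$, then $(\Pi,\zeta)$ is revealing with probability at least $1-\delta/4$.
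\end{proposition}

\begin{proof}
The counts follow from Lemma~\ref{lem:elect}, the budget rule and $\sigma_S\le\log(4eD)$. Work on the event \eqref{eq:elect}, whose right side is at most $2\eta$. Hold the committees fixed and draw a fresh $T$. Its view $X$ at $J_s$ has law $\mu_s$, and $\tau_h(X)=\min(\tau_h(T),J_s+1)$ by \eqref{eq:prefix}. So a bad stage has $\tau_h(X)>\tau_{G_s}(X)$, and the expected number of bad stages is at most $2\eta S=8\eta D$. By Markov's inequality, more than $D$ stages are bad with probability at most $8\eta$. On all other records, Lemma~\ref{lem:walk} gives $Q_\Pi(T,\tau_h)\ge D/(6KS)=\zeta$.
\end{proof}

\subsection{A shorter schedule for small Littlestone dimension}

\begin{proposition}[Exploration by reweighting]\label{prop:short}
Let $L\le D$. There is a procedure that uses $\Ot((L+x)K/\eps)$ resets and returns $(\Pi,\zeta)$ with $1/\zeta\lesssim K\Lambda$. Its pilots and the support of $\Pi$ lie in a set of $O((L\Lambda+x)K\Lambda)$ functions. If $F^*\le f$, the pair is revealing with probability at least $1-\delta/4$.
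\end{proposition}

\begin{proof}
\emph{The procedure.} Put
\[
n=\lceil1/\eta\rceil,\quad m=\lceil100(1+nf)\rceil,\quad\theta=\frac1{100m},\quad k=\Bigl\lceil\frac{\log(100n)}\theta\Bigr\rceil\lesssim K\Lambda .
\]
Use the forecaster of Lemma~\ref{lem:ldim} with base $2$, for $S$ rounds and lists of at most $nD$ queries. By Lemma~\ref{lem:tools}(ii) we can choose $S\lesssim L\Lambda+x$ so that $S\ge120x$ and the overhead is at most $S/100$.

In round $s$, form $G_s$ from $k$ independent draws from the announced lottery $\pi_s$, and obtain $n$ views at $\tau_{G_s}$. Write $J=J_{\pi_s,\theta}$, and call a view \emph{open} if $J(X)\le|X|$. \emph{Mark} the first $m$ open views, or all of them if there are fewer. Set $\gamma_s(h)=1$ exactly when $\tau_h(X)>J(X)$ for some marked view. At the end return $\Pi=S^{-1}\sum_s\Unif(G_s)$ and $\zeta=1/(4k)$. This takes $O(Snk)$ resets and at most $Sk$ functions.

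\emph{Gains are rare.} By \eqref{eq:quantile}, $\pi_s(\gamma_s)\le m\theta=0.01$. Hence \eqref{eq:overhead} gives $\sum_s\gamma_s(h)\le0.03S$ for every $h$.

\emph{Regular rounds.} Fix $h_0$ with $F(h_0)\le f+1/n$. By Lemma~\ref{lem:view}, the $n$ records behind the views of round $s$ are i.i.d.\ with law $\cP$, given the past and $G_s$. Call the round \emph{regular} if $\tau_{G_s}\ge J$ on all of them and $h_0$ errs on fewer than $m$ of them. Given the past, a round is irregular with probability at most $n(1-\theta)^k+nF(h_0)/m\le0.02$. By Lemma~\ref{lem:tools}(v), we may assume that at most $0.04S+2x$ rounds are irregular.

In a regular round, \eqref{eq:prefix} shows that $J$ and the events $\{\tau_h>J\}$ are the same for each view as for its record. If moreover $\gamma_s(h_0)=0$, then $h_0$ errs on every marked view. Fewer than $m$ views are then marked, so all open views are marked. If also $\gamma_s(h)=0$, then $\tau_h\le J\le\tau_{G_s}$ on all $n$ records, because $\tau_h>J$ is impossible on a view that is not open.

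\emph{Population bound.} Let $Y_s(h)$ indicate that $\tau_h>\tau_{G_s}$ on one of the records of round $s$. We have shown that $\sum_sY_s(h)\le0.1S+2x$. Put $v_s=\Pr_T(\tau_h>\tau_{G_s})$. Given the past and $G_s$, the mean of $Y_s(h)$ is $1-(1-v_s)^n$, which exceeds $1/2$ if $v_s>1/n$. By Lemma~\ref{lem:tools}(v) and a union bound, for every $h\in\cN$ these means add up to at most $0.2S+6x\le S/4$. So at least $S/2$ rounds have $v_s\le1/n$.

On a fresh record, by Markov's inequality, $\tau_h>\tau_{G_s}$ holds for half or more of those rounds with probability at most $2/n$. Otherwise $\tau_{G_s}\ge\tau_h$ for at least $S/4$ rounds, and $Q_\Pi(T,\tau_h)\ge\zeta$. Passing from $\cN$ to $\cH$ adds $\eta/2$, and $2/n+\eta/2\le8\eta$.
\end{proof}

\subsection{The layered estimate and the interval}

\begin{proposition}[From a revealing pair to a certificate]\label{prop:final}
Given $(\Pi,\zeta)$, an $\eps$-certificate can be computed from $\Ot(x[1/(\zeta\eps)+K/\eps+r/\eps^2])$ resets, with at most $12K$ pilots outside the support of $\Pi$. If the pair is revealing, $F^*\le f$ and $R^*\le r$, the certificate covers with probability at least $1-\delta/4$.
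\end{proposition}

\begin{proof}
\emph{Nested committees.} For each $i=0,\dots,I$, apply Lemma~\ref{lem:elect} with $S=1$ and $k=2^i$ to views at $J_{\Pi,\zeta}$. Let $B_i$ be the union of the first $i+1$ outputs, so $|B_i|\le12\cdot2^i$. If $\tau_{B_i}<\tau_h\le J_{\Pi,\zeta}$ on a record, then $\tau_{B_i}<\tau_h$ on its view. Hence, for all $h$ and $i$,
\begin{equation}\label{eq:layers}
\Pr(\tau_h>\tau_{B_i})\le8\eta+C_0f2^{-i}+\eta\le10\eta K2^{-i}.
\end{equation}

\emph{Layers.} With $\tau_{B_{-1}}=0$, define
\[
\psi_{i,h}=\ell_h\,\1\{\tau_{B_{i-1}}<\tau_h\le\tau_{B_i}\}.
\]
This is determined by the view at $\tau_{B_i}$ and the values of $h$ at its queries. Indeed, either that view is the whole record, or $\tau_h\le\tau_{B_i}$ holds exactly when $h$ errs on the view, and then the pairs up to $\tau_h$ determine the rest. By \eqref{eq:layers},
\[
0\le R(h)-\sum_{i=0}^I\E\psi_{i,h}\le10\eta,\qquad\E\psi_{i,h}\le\nu_i:=20\eta K2^{-i}\quad(i\ge1).
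\]

Put $\alpha_i=\eta/(2I\nu_i)$ for $i\ge1$, and $\nu_0=r+\eta$, $\alpha_0=\eta/(2\nu_0)$. By Lemma~\ref{lem:tools}(i), (ii) and (vi), averaging over $\Ot(x/(\alpha_i^2\nu_i))$ fresh views at $\tau_{B_i}$ estimates every $\E\psi_{i,h}$ within $\alpha_i(\nu_i+\E\psi_{i,h})$, except with probability $e^{-x}$. The threshold for these views is at least $2^{-i}/12$. So layer $i\ge1$ has error at most $\eta/I$ and costs $\Ot(xK/\eps)$ resets, while layer zero costs $\Ot(x(r+\eps)/\eps^2)$. The elections cost $\Ot(x/(\zeta\eps))$. The sum $\widehat R$ of the layer estimates satisfies
\[
|\widehat R(h)-R(h)|\le12\eta+\alpha_0R(h)\qquad\text{for all }h\in\cH .
\]

\emph{The interval.} One oracle call on the queries of these views yields a minimizer $\widehat h$ of $\widehat R$ over $\cH$. Let $q=\widehat R(\widehat h)$. Taking an infimum over $h$ gives $q\le(1+\alpha_0)R^*+12\eta\le R^*+13\eta$. Next, $(1-\alpha_0)R(\widehat h)\le q+12\eta\le25\nu_0$ and $\alpha_0\le1/2$, so $\alpha_0R(\widehat h)\le25\eta$. Therefore
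\[
q-13\eta\le R^*\le R(\widehat h)\le q+37\eta .
\]
Return $\widehat h$ and this interval with both ends clipped to $[0,1]$. Its width is always at most $50\eta=\eps$.
\end{proof}

\subsection{Proofs of the upper bounds}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Put $D'=L\Lambda^2+\Lambda\log(1/\delta)$. If $D'\le D$, then $L\le D$ and $\kappa=L$, and we explore by Proposition~\ref{prop:short}. Since $d\le L$, this involves $O(D'K)$ functions.

If $D'>D$, we explore by Proposition~\ref{prop:long}, which involves $O(DK)$ functions. In this case $D\le\min\{dD,D'\}=\Ot(\kappa+\log(1/\delta))$.

In both cases exploration takes $\Ot((\kappa+\log(1/\delta))K/\eps)$ resets and gives $1/\zeta=\Ot(K)$. Now apply Proposition~\ref{prop:final}. The bounds in (a) follow from $K\lesssim(f+\eps)/\eps$, $x=\Ot(d+\log(1/\delta))$ and $d\le\kappa$. Under valid ceilings the failure probability is at most $\delta/2$.
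\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:mean}]
\emph{Truncation.} Let $D=\lceil4\bar M/\eps\rceil$. Cut every longer record after $D$ pairs, and give it a dummy descriptor with survival loss zero. The learner can simulate this experiment. Each risk decreases by an amount in $[0,\eps/4]$, so it suffices to find an $(\eps/2)$-certificate for the cut records and raise its upper end by $\eps/4$, clipping at one. From now on $M\le D$, $\eta=\eps/100$ and $p=\lceil\log_2(D+1)\rceil$.

\emph{Phases.} We construct pairs $(\Pi^j,\zeta^j)$ with frontiers $J^j$, for $0\le j\le p$, starting from a point mass with $\zeta^0=1$. Given pair $j<p$, let $T^j$ consist of the first $\min(M,2^{j+1})$ pairs of $T$ if $\min(J^j(T),M)\ge2^j$, and let it be empty otherwise. It is nonempty with probability at most $f_j=\min(1,\bar M2^{-j})$, so $f_j$ is a valid ceiling for its law. Obtain pair $j+1$ by applying Proposition~\ref{prop:long} to this law, with $L=\infty$, horizon $2^{j+1}$, ceiling $f_j$, accuracy $\eps/(2p)$ and confidence parameter $\delta/p$.

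That procedure needs only the pairs in views of $T^j$ at frontiers $J_{\pi,\zeta}$. To supply one, take the view of $T$ at the frontier of $(\pi+\Pi^j)/2$ with threshold $\min(\zeta,\zeta^j)/2$. This frontier is at least $\max(J_{\pi,\zeta},J^j)$, so by \eqref{eq:prefix} the view determines the required pairs. Since $f_{j-1}\le2f_j$, we have $\zeta^j\gtrsim\zeta$, and the budgets grow only by a constant factor. Phase $j$ thus takes $\Ot((d2^j+\log(1/\delta))(f_j+\eps)/\eps^2)$ resets and $\Ot(2^j(f_j+\eps)/\eps)$ new functions. As $2^j(f_j+\eps)\le6\bar M$, the totals are within the stated bounds.

\emph{Correctness.} All phases succeed with probability at least $1-\delta/4$. Fix $h$. Outside a set of records of probability $8\eta$, we then have $\tau_h(T^j)\le J^{j+1}(T^j)$ for all $j<p$. On such a record we claim that
\[
\tau_h>2^{j-1}\quad\Longrightarrow\quad J^j\ge\min(\tau_h,2^j)\qquad(0\le j\le p).
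\]
This is clear for $j=0$. If it holds for $j$ and $\tau_h>2^j$, then $\min(J^j,M)\ge2^j$. Hence $J^{j+1}(T)\ge J^{j+1}(T^j)\ge\tau_h(T^j)\ge\min(\tau_h,2^{j+1})$, which proves the claim.

Choosing $j$ with $2^{j-1}<\tau_h\le2^j$ gives $\tau_h\le\max_jJ^j$. So the average of the lotteries $\Pi^j$ is revealing at threshold $\min_j\zeta^j/(p+1)$, whose reciprocal is $\Ot(1/\eps)$. Proposition~\ref{prop:final} with $f=r=1$ completes the proof.
\end{proof}

\section{The lower-bound constructions}\label{sec:lower}

This section proves Theorem~\ref{thm:lower}. In all constructions the labels are functions of the queries.

\paragraph{The two dimensions: part (a).}
For integers $d',D'\ge1$, $\eps\le1/16$ and success probability $4/5$, \cite[Theorem~3.5]{C} gives the worst-case bounds $\E N\gtrsim d'[D'(f+\eps)+r]/\eps^2$ and $\E V\gtrsim D'(1+f/\eps)$ at horizon $D'$, for learners that know the class and the loss. Its proof uses three classes of VC dimension $d'$ \cite[Lemmas~G.4--G.6]{C}. Each is a product of $d'$ blocks on disjoint sets of queries, and a block is one of the following:
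\begin{itemize}
\item a set of $2^{D'}$ thresholds;
\item a set of functions each of which vanishes outside one of several disjoint arms, with $2^{D'-1}$ functions per arm;
\item the two functions on a single query.
\end{itemize}
Every block can be learned online with at most $D'$ mistakes. Halving does this for the first and third kinds. For the second kind, predict zero until a mistake identifies the arm, and then halve. Mistake bounds dominate the Littlestone dimension \cite{Lit}, so all three classes have $\Ldim\le d'D'$.

For the reset bound take $d'=d$ and $D'=\min\{D,\lfloor L/d\rfloor\}$, so that $\kappa/2\le d'D'\le L$. For the pilot bound take $d'=1$ and $D'=\min\{D,L\}$. \qed

\paragraph{Confidence: part (b).}
Suppose that two laws have no $\eps$-optimal hypothesis in common. By data processing, the transcripts of a successful learner under them have relative entropy at least $(1-2\delta)\log((1-\delta)/\delta)\gtrsim\log(1/\delta)$. We apply this to two classes of Littlestone dimension one. Empty records have loss zero.

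First take both functions on one query with label zero. A record contains this query with probability $p=\min(1,2r)$ and is empty otherwise. An error costs $1/2$. Survival costs a terminal bit whose mean is $1/2+2\eps/p$ under one law and $1/2-2\eps/p$ under the other, where $2\eps/p\le1/4$. Then $F^*=0$, $R^*\le r$, and the risks of the two functions differ by $2\eps$. One reset carries relative entropy $O(\eps^2/p)$, so $N\gtrsim r\log(1/\delta)/\eps^2$. This suffices if $f<16\eps$.

Otherwise let $m=\lfloor f/(8\eps)\rfloor\ge2$, and take the singletons $h_1,\dots,h_m$ on $m$ queries with label one. For each $i$, the record consists of query $i$ with probability $8\eps$. It is empty with the remaining probability. An error is free, and survival on query $i$ costs a terminal bit of mean $\beta_i$. Under the base law, $\beta_1=1/2$ and all other means are $3/4$. Under law $i\ge2$, $\beta_i$ alone is changed to $1/4$.

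All these laws have $F^*\le f$ and $R^*\le4\eps\le r$. The only $\eps$-optimal output is $h_1$ under the base law and $h_i$ under law $i$. These two laws can be told apart only on resets with pilot $h_i$, each of which carries relative entropy $O(\eps)$. Under the base law, every $h_i$ with $i\ge2$ is therefore played $\Omega(\log(1/\delta)/\eps)$ times in expectation. Summing gives $N\gtrsim f\log(1/\delta)/\eps^2$. \qed

\paragraph{Every class: part (c).}
Choose a uniformly random branch of a shattered tree of depth $m$. Each record is this branch with probability $2\eps$ and is empty otherwise. Then $F^*=0$, and a successful output agrees with the entire branch.

Given the observations, the unseen labels are independent and uniform, since each query of the branch depends only on earlier labels. If some label is never seen, the output succeeds with conditional probability at most $1/2$. So all $m$ labels are seen with probability at least $3/5$. A pilot that meets the branch passes each unseen label with probability $1/2$, and so reveals at most two new labels in expectation. It reveals none if it has met the branch before. Hence $3m/5\le2V$ and $3m/5\le4\eps N$. \qed

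\section{Related work}\label{sec:related}

\paragraph{Stopped feedback.}
To our knowledge, \eqref{eq:old} is the best earlier joint guarantee in this model. Certik \cite{C} also derives special cases from two earlier learners: that of Li and Zhang for finite realizable classes, and that of Mansour under a proper mistake-bound assumption. The layers of Proposition~\ref{prop:final} resemble the ownership scores of \cite{C}. Parts (a) and (c) of Theorem~\ref{thm:lower} are short extensions of the lower bounds there, and part (b) is a best-arm argument in the style of \cite{MT}.

For a finite class, the ranks on a record form a feedback graph of independence number one, so a reset count governed by $\log|\cH|$ is to be expected from \cite{Alon}. That approach does not by itself limit distinct pilots. Goel, Pei and Wang \cite{GPW} obtain horizon-free sparse validator sets for finite classes, from complete trajectories. Braverman et al.\ \cite{BLMMN} relate the Littlestone dimension to equivalence queries with symmetric counterexamples.

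\paragraph{Committees.}
For ranked preferences, stable lotteries over committees were obtained in \cite{CJMW}. Committees of size $k$ that no candidate beats for more than an $O(1/k)$ fraction of the voters were obtained in \cite{JMW}, with better constants in \cite{CLRVW}. The geometric scheme of Section~\ref{sec:elect} comes from \cite{JMW}, and Haghtalab et al.\ \cite{HPSWY} have adapted it to a distribution of users. What we need beyond these works is Lemma~\ref{lem:elect}: an infinite set of candidates, a bound proportional to $F^*$, a sample size that depends on $k$ only logarithmically, and one overhead for a whole sequence of elections.

\paragraph{Proper online learning.}
Chase and Mehalel \cite{CM} prove an $O(L\log m)$ mistake bound over $m$ rounds for randomized proper learning, using the minimax theorem of Hanneke, Livni and Moran \cite{HLM}. Lemma~\ref{lem:ldim} adapts their construction to arbitrary binary functions of several queries.

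\paragraph{Classical tools.}
Lemma~\ref{lem:view} is rejection sampling. Proposition~\ref{prop:short} follows the pattern of Clarkson's iterative reweighting \cite{Cl}, and the allocation in Proposition~\ref{prop:final} is that of multilevel Monte Carlo \cite{Gi}. The walk in Lemma~\ref{lem:walk} is related to backtracking in noisy search \cite{FRPU} and to the good vertices of depth-robust graphs \cite{EGS}.

\section{Limitations and open questions}\label{sec:limits}

\paragraph{Computation and inputs.}
The pattern oracle can take exponential time, and the Littlestone forecaster is not claimed to be computable. Theorem~\ref{thm:main} takes $f$ and $r$ as inputs. We have not treated the version with unknown ceilings, \cite[Theorem~3.2]{C}.

\paragraph{Open questions.}
\begin{enumerate}[label=(\arabic*)]
\item Which powers of $\Lambda$ are needed in the reset bound?
\item What is the exact pilot count for $L<D$, including its dependence on $\delta$?
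\item Is the term $f\log(1/\delta)/\eps^2$ necessary when $r<4\eps$?
\end{enumerate}

\appendix
\section{Proof of the standard tools}\label{app:tools}

Part (i) of Lemma~\ref{lem:tools} is the Sauer--Shelah lemma. Part (ii) follows from $\log(cy)\le\log(2Aac)+y/(2Aa)$, and holds for any $x\ge0$.

For (iii), suppose that among $B\ge2$ hypotheses every two disagree somewhere on a record with probability above $\eta/2$. By a union bound, some $m=\lceil4\log B/\eta\rceil$ records distinguish all of them. Thus $B\le(mD+1)^d$, and (ii) with $x=0$ gives $\log B\lesssim d\Lambda$. A maximal set with this separation property is the required net.

Part (iv) is Markov's inequality for $\exp\sum Y_s$. For (v), convexity gives
\[
\E[e^{Y_t}\mid\mathrm{past}]\le e^{(e-1)m_t}\le e^{2m_t},\qquad
\E[e^{-Y_t}\mid\mathrm{past}]\le e^{-(1-1/e)m_t}\le e^{-m_t/2}.
\]
Apply (iv) with $\Gamma=1$ to $Y_t-2m_t$ and to $m_t/2-Y_t$.

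For (vi), the inequality of Pollard and Haussler \cite{Ha}, with covering numbers bounded by $\Gamma$, states that for $0<\alpha'<1$ and a universal $c'>0$,
\[
\Pr\bigl\{\exists\psi:\ |\widehat\E\psi-\E\psi|>\alpha'(\nu+\widehat\E\psi+\E\psi)\bigr\}\le4\Gamma e^{-c'\alpha'^2\nu n}.
\]
Take $\alpha'=\alpha/4$, substitute $\widehat\E\psi\le\E\psi+|\widehat\E\psi-\E\psi|$ and rearrange. \qed

\section{The two forecasters}\label{app:forecast}

For nonempty $\cC\subseteq\cH$ of finite Littlestone dimension, let $\varphi_\cC(z)$ be a label $y$ that maximizes $\Ldim\{h\in\cC:h(z)=y\}$. The class $\cC^z=\{h\in\cC:h(z)\ne\varphi_\cC(z)\}$ has smaller Littlestone dimension than $\cC$ \cite{Lit}. Call $\cC$ \emph{$\xi$-good} if some lottery $P_\cC$ on $\cC$ has $P_\cC(\cC^z)\le\xi$ for every query $z$. We use the following result of Chase and Mehalel \cite[Lemma~2.1]{CM}: for $0<\xi<1$, a class that is not $\xi$-good is the union of at most $\mathrm{poly}(\Ldim(\cC)/\xi)$ subclasses of smaller Littlestone dimension.

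\begin{proof}[Proof of Lemma~\ref{lem:ldim}]
Let $\xi=1/(mq)$. Choose $B\ge mq$ that bounds the sizes of the covers above and has $\log B\lesssim\log(Lmq)$. The forecaster keeps a finite list of nonempty weighted subclasses, initially $\cH$ with weight one.

Before a round, it replaces each listed class that is not $\xi$-good by the nonempty members of its cover, giving each $1/B$ of the parent's weight. It repeats this until all listed classes are $\xi$-good. The process ends because dimensions decrease and a single function is $\xi$-good. It does not increase the total weight. The forecaster then announces the weighted average $\pi_t$ of the lotteries $P_\cC$.

After the round, let $\cC^\circ$ be the set of members of $\cC$ that agree with $\varphi_\cC$ on the received queries. Then $P_\cC(\cC^\circ)\ge1-1/m$, and $\gamma_t$ has a constant value $\gamma$ on $\cC^\circ$. Replace $\cC$, of weight $w$, by $\cC^\circ$ with weight $wb^\gamma$ and by the nonempty classes $\cC^z$, for received $z$, with weight $w/B$ each. We have $b^\gamma=1+(b-1)\gamma$, $|\gamma-P_\cC(\gamma_t)|\le1/m$ and $q/B\le1/m$. So the total weight is multiplied by at most $1+(b-1)\pi_t(\gamma_t)+2/m$.

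Fix $h$ and follow a line of listed classes that contain it. At most $L$ steps pass to a member of a cover or to some $\cC^z$, and each of them multiplies the weight by $1/B$. Every other step multiplies it by $b^{\gamma_t(h)}$. Since $b^{\gamma_t(h)}\le2$ always, comparing the final weight of this line with the total weight gives
\[
(2B)^{-L}\,b^{\sum_t\gamma_t(h)}\le\exp\Bigl((b-1)\sum_t\pi_t(\gamma_t)+2\Bigr).
\]
Thus $E(h)\le2+L\log(2B)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:dict}]
At the start of a group, call the oracle on the queries of $n$ extra views. It returns at most $(nD+1)^d$ functions. Give each of them weight one, announce the normalized weights, and multiply the weight of $g$ by $b^{\gamma_t(g)}$ after round $t$. The total weight is then multiplied by $1+(b-1)\pi_t(\gamma_t)$. So the overhead of the group against any returned function is at most $d\log(nD+1)$.

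Let $h'$ be the returned function that agrees with $h$ on the extra views, and let $Y$ count the rounds of the group in which $h$ and $h'$ disagree on the view. The overhead of the group against $h$ is at most $d\log(nD+1)+Y\log2$.

If $Y\ge y$, some member of $\cH$ agrees with $h$ on all extra views and disagrees with it on at least $y$ views of the rounds. Pair the two samples and swap each pair independently with probability $1/2$, which preserves their law. A fixed labelling of the pooled queries has the stated property with probability at most $2^{-y}$. Hence, given the earlier groups, $\Pr(Y\ge y)\le(2nD+1)^d2^{-y}$, and so $\E\,2^{Y/2}\le4(2nD+1)^d$. By Lemma~\ref{lem:tools}(iv), the sum of the counts $Y$ over the $S$ groups is $O(dS\log(2nD)+x)$ with probability at least $1-e^{-x}$.
\end{proof}

\end{document}
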